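# THE FOUR RATES OF AGENTIC PURE EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In agentic pure exploration, a judge executes actions from lists proposed by a black-box generator and must then recommend a near-optimal action. The existing theory gives an exponentially small error for finite reward classes of bounded eluder dimension. It also shows that recommending an unexecuted action does not improve the worst-case rate over such classes. We ask which classes permit an exponentially small error at all, and when the output range matters. We answer both questions for every intersection-closed family of solution sets, under Gaussian noise. For real-valued rewards and history-dependent generators, exponential decay is possible exactly when the Helly number is finite. If the recommendation must have been executed, it is possible exactly when the VC dimension is finite. Otherwise the error decays more slowly than every power of the budget. For pass/fail rewards and generators that do not read the rewards, we determine the optimal budget and show that exactly four rates occur. In particular, a budget polynomial in the inverse coverage, the inverse gap and $\log(1/\delta)$ is achievable if and only if the Radon number is finite. The judge that attains it does not estimate the reward function. For an unknown convex solution set in $\mathbb R^D$, its budget is polynomial in $D$ and $\log(1/\delta)$, whereas every judge restricted to executed actions needs a budget superpolynomial in $1/\delta$.

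## 1 INTRODUCTION

In fixed-budget pure exploration, a learner spends $T$ noisy evaluations and is assessed only on its final recommendation (Bubeck et al., 2009). Anonymous (2026) introduced a version for generate-and-judge systems, in which the learner can evaluate only what a generator proposes. Suppose each list contains a near-optimal action with probability $p$, and the reward lies in a finite class $\mathcal F$ of eluder dimension $d$. They show that $O(d\log(|\mathcal F|/\delta)/(p\epsilon^2))$ rounds suffice to find an $\epsilon$-optimal action with probability $1-\delta$. They also construct a class on which this is nearly optimal, even when the recommendation may be any action.

These results leave open what makes a given class easy or hard. The upper bound pays for learning the reward function, although the task is to name one good action. It is vacuous even when the good actions form a convex region of the plane. Likewise, the conclusion about output ranges rests on one hard class. It does not tell a designer whether to select the best executed candidate or to combine the candidates into something new.

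We give a class-by-class answer. We assume that the set of good actions belongs to a known family $\mathcal C$ that is closed under intersection. Equivalently, an action is good when it meets an unknown collection of requirements from an arbitrary known library, such as linear constraints or unit tests. Every family can be enlarged to one of this form, so our upper bounds apply to any family through its closure.

**Contributions.** Write $\Delta$ for the gap between the two values of a pass/fail reward.

- We show that the optimal budget has one of exactly four forms (Theorem 4.2):
$$\frac{\log(1/\delta)}{p\Delta^2},\qquad \frac{\log(1/\delta)}{p^2\Delta^2},\qquad e^{(1+o(1))\frac{\log^2(1/p)}{2\Delta^2}}\log\frac1\delta,\qquad e^{(1+o(1))\frac{\log^2(1/(p\delta))}{2\Delta^2}}.$$
The three boundaries are given by a punctured VC dimension, the Radon number and the Helly number. With executed-only output, only the first and last rates occur.
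- We give a judge whose guarantee involves no eluder dimension and no covering number of the reward class (Theorem 3.1). It certifies that certain groups of actions each contain a good one, and then returns an action that these certificates force to be good.
- For real-valued rewards, we characterize exponential decay under both output rules (Corollary 4.3). A finite Radon number reduces the dependence on accuracy from $\exp(\Theta(\epsilon^{-2}))$ to $\exp(\widetilde O(\epsilon^{-1/2}))$, and the power $1/2$ is optimal.
- The polynomial rates extend to generators that read the rewards, at an additive cost polylogarithmic in the number of possible proposals. Some dependence on that number is necessary (Proposition 4.4).

**Related Work.** The closest work is Anonymous (2026), whose protocol and coverage assumption we adopt. Hanneke & Wang (2025) characterize bandit learnability when every action can be queried. Dughmi et al. (2026) use a centered star number to analyze search over generated candidates with an exact verifier, where the output must itself be verified. Balkanski & Singer (2017) show that optimizing a convex function from passive samples can take exponentially many samples in the dimension. Our results show that coverage removes this dependence.

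The Radon number governs the existence of weak $\epsilon$-nets (Moran & Yehudayoff, 2020; Holmsen & Lee, 2021). Such a net is a short list containing a good action. Our judge cannot execute the members of that list and must still choose one action. Helly-type quantities also appear in proper learning (Bousquet et al., 2020), and Radon points and centerpoints have been used to aggregate solutions (Kamp et al., 2017; Beimel et al., 2019). Kleinberg & Mullainathan (2024) generate from intersections of consistent hypotheses using noiseless positive examples. Bounds on Tverberg numbers, such as those of Keller & Smorodinsky (2026) and Cho et al. (2026), can be substituted into our guarantees. We know of no earlier characterization of a noisy identification rate by the Radon number.

Two of our tools are borrowed. The counting in Lemma A.2 is the multicolor form of the disambiguation argument of Alon et al. (2021); see also Huang & Ye (2009) and Gao et al. (2023). The real-valued bounds use polynomial approximation and moment matching, as in Wu & Yang (2020).

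## 2 PRELIMINARIES

**Notations.** Let $[k]=\{1,\dots,k\}$, let $\bar\Phi$ be the standard Gaussian upper tail, and put
$$\Lambda(x)=\exp\left(\frac{\log^2x}{2\Delta^2}\right)\qquad(x\ge1).$$
We fix the target context and use no offline data.

The unknown mean reward is $f^\star:\mathcal A\to[0,1]$, and $G_\epsilon=\{a:f^\star(a)\ge\sup f^\star-\epsilon\}$ for $\epsilon\in(0,1)$. In round $t\in[T]$:

- The generator proposes a list $A_t$ of $N$ entries, drawn from a kernel of the history. An entry is an action or a null proposal $\bot$, which has mean zero and is never a correct answer.
- The judge executes $W_t\in A_t$ and observes $R_t=f^\star(W_t)+\xi_t$, with independent standard Gaussian noise $\xi_t$.

The judge then recommends $\widehat a_T$, and its error is $e_T=\mathbb P(\widehat a_T\notin G_\epsilon)$. A *full-space* judge may recommend any action. An *executed-only* judge must recommend some $W_t$.

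Throughout, $\mathcal C$ is a family of subsets of $\mathcal A$ that contains $\varnothing$ and $\mathcal A$ and is closed under intersections. To exclude a degenerate case, we assume it has two disjoint nonempty members. The hull $\operatorname{conv}(B)$ is the smallest member containing $B$. We assume that selections from hulls are measurable, which is automatic for countable $\mathcal A$.

**Assumption 2.1 (Realizable solution set).** *The set $c^\star:=G_\epsilon$ belongs to $\mathcal C$.*

**Assumption 2.2 (Coverage).** *Given the history, each list meets $G_{\epsilon/2}$ with probability at least $p>0$.*

We write $q=p/N$. Rewards are *pass/fail* if $f^\star=\Delta\mathbf 1_{c^\star}$ with $\epsilon<\Delta\le1$. This is ordinary realizability for the class $\{\Delta\mathbf 1_c:c\in\mathcal C\}$. A generator is *reward-blind* if its kernel does not depend on past rewards. It has *range $n$* if all its non-null proposals lie in a known set of $n$ actions. For example, a language model with bounded output length has $\log n$ proportional to that length.

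**Four dimensions.** A finite set $U$ is *shattered* if each of its subsets equals $U\cap c$ for some $c\in\mathcal C$. Each of the following may be infinite.

- The *VC dimension* $v$ is the largest size of a shattered set.
- The *punctured VC dimension* $s$ is the largest $j$ for which some finite collection of shattered $j$-sets has hulls with no common action. For finite $\mathcal A$, this equals $\min_z\operatorname{VC}\{c\in\mathcal C:z\notin c\}$.
- The *Tverberg number* $\rho_k$ is the least $j$ such that every sequence of $j$ actions splits into $k$ groups whose hulls share an action. The *Radon number* is $\rho=\rho_2$.
- The *Helly number* $h$ is the largest size of an inclusion-minimal finite subfamily of $\mathcal C$ with empty intersection.

Lemma A.1 verifies that
$$1\le s\le v,\qquad \rho\le2s+2,\qquad 2\le h<\rho,\qquad \rho_h\le\rho^{\lceil\log_2h\rceil},\tag{1}$$
where the last two relations are for finite $\rho$. Hence finiteness passes from $v$ to $s$ to $\rho$ to $h$.

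## 3 A JUDGE THAT DECODES BY HULLS

### 3.1 Proposed Algorithm

**Certificates.** Let $S$ be the generator's range when it has range $n$. For a reward-blind generator, let $S$ be the set of executed actions other than $\bot$, and put $n=T$. A *test* is a subset $\varphi\subseteq S$. Given a score function $\psi$, define
$$Z(\varphi)=\sum_{t:W_t\in\varphi}\psi(R_t),\qquad T(\varphi)=\#\{t:W_t\in\varphi\}.$$
The test is *certified* if
$$Z(\varphi)\ge\frac{\lambda T(\varphi)}2+\frac\ell\lambda.\tag{2}$$
A certificate is evidence that $\varphi$ contains a good action. It does not say which one.

**Terminal recommendation.** Fix a family $\mathcal T$ of tests that depends only on $S$. Call $B\subseteq S$ a *transversal* if it meets every certified test in $\mathcal T$, and let
$$\mathcal K=\bigcap_{B\text{ a transversal}}\operatorname{conv}(B).\tag{3}$$
If all certificates are correct, then $c^\star\cap S$ is a transversal, and so $\mathcal K\subseteq c^\star$.

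> **Algorithm 1: Judge with hull decoding**
>
> **Input.** A rule $S\mapsto\mathcal T$, a score $\psi$, parameters $\lambda,\ell>0$, and a fallback rule.
>
> For $t=1,\dots,T$, execute a uniformly random entry of $A_t$.
>
> Compute the certified tests by (2) and the set $\mathcal K$ by (3).
>
> **Output.** An element of $\mathcal K$, executed if possible. If $\mathcal K=\varnothing$, use the fallback.

The difficulty is to choose $\mathcal T$ small enough for a union bound and rich enough to make $\mathcal K$ nonempty. A finite Radon number guarantees such a family, even when $\mathcal C$ shatters all of $S$.

### 3.2 Main Result

**Theorem 3.1 (Pass/fail rewards).** *Suppose the rewards are pass/fail, Assumptions 2.1 and 2.2 hold, and the generator is reward-blind or has range $n$. With the inputs given in Appendix A.4, Algorithm 1 satisfies the following.*

*(a) If $s<\infty$, then*
$$e_T\le3(n+1)^{2s}\exp\left(-\frac{q\Delta^2T}{16s}\right).$$
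*If $v<\infty$, the same bound with $v$ in place of $s$ holds with executed-only output.*

*(b) If $\rho<\infty$, then*
$$e_T\le3\exp\left(h\rho_h\log^2(1+hn)-\frac{q^2\Delta^2T}{32h}\right).$$

With real-valued rewards, very poor actions can hide good ones inside a test. A nonlinear score prevents this. No model of the reward values is needed.

**Theorem 3.2 (Real-valued rewards).** *Suppose Assumptions 2.1 and 2.2 hold, $\rho<\infty$, and the generator is reward-blind or has range $n$. Let $k=\lceil2\epsilon^{-1/2}\log(10/q)\rceil$. A full-space judge achieves*
$$e_T\le\frac6\epsilon\exp\left(h\rho_h\log^2(1+hn)-\frac{T}{8h(4k+3)^{2k}}\right).$$

When the Radon number is infinite, simpler judges turn out to be essentially optimal.

**Theorem 3.3 (Arbitrary generators).** *Suppose Assumptions 2.1 and 2.2 hold. Put $\gamma=\Delta$ for pass/fail rewards and $\gamma=\epsilon/2$ otherwise.*

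*(a) If $h<\infty$, a centerpoint of the highest-scoring executions achieves*
$$e_T\le2\exp\left(-\frac{q\bar\Phi(x)T}{8h}\right),\qquad x=\frac{\log(8h/q)}\gamma.$$
*If $v<\infty$, the same bound with $v$ in place of $h$ holds with executed-only output.*

*(b) For every $\mathcal C$, returning the execution with the largest observed reward has error at most $\delta$ at budget*
$$T=\left\lceil\frac{\log(2/\delta)}{q\bar\Phi(x)}\right\rceil,\qquad x=\frac1\gamma\log\frac{4\log(2/\delta)}{q\delta}.$$

The proofs are in Appendices A and B.

## 4 LOWER BOUND

The proofs for this section are in Appendix C.

### 4.1 Fixed-Budget Lower Bounds for Every Class

**Theorem 4.1.** *Let $p\le1/4$ and $m=\lfloor1/q\rfloor$. Fix any judge, and let $e_T^{\max}$ be its worst-case error over pass/fail instances with reward-blind generators.*

*(a) If $h<\infty$, then $e_T^{\max}\ge h^{-2}\exp(-4p\Delta^2T/h)$.*

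*(b) If $s=\infty$, $h<\infty$ and $p\le1/(2h)$, then $e_T^{\max}\ge h^{-2}\exp(-8h^2q^2\Delta^2T)$.*

*(c) If $\rho>mT$, then $e_T^{\max}\ge\frac12\exp\big(-T/\Lambda(1/(4q))\big)$.*

*(d) If $h\ge mT$, or if the judge is executed-only and $v\ge mT$, then for every $\omega\ge1$,*
$$e_T^{\max}\ge\frac1{1+\omega}\exp\left(-\frac T{\Lambda(\omega/(4q))}\right).$$

*(e) Under the conditions of (b), let $\epsilon\le1/4$ and $r=\lfloor\frac14\epsilon^{-1/2}\log(1/(2hq))\rfloor\ge1$. The worst-case error over real-valued instances is at least $h^{-2}\exp(-14T/(r+1)!)$.*

For small $q$, the integers $r$ and $k$ have the same order. Part (e) therefore shows that the factor $e^{\Theta(k\log k)}$ in Theorem 3.2 is necessary for every class with $s=\infty$ and $\rho<\infty$.

### 4.2 When Enlarging the Output Range Improves the Rate

Let $T_{\mathcal E}(\delta)$ and $T_{\mathcal A}(\delta)$ be the least budgets at which an executed-only judge and a full-space judge, respectively, achieve $e_T^{\max}\le\delta$.

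**Theorem 4.2 (The four rates).** *Fix $\mathcal C$ and $N$. For all sufficiently small $p$, all $\Delta\in(0,1]$, and all $\delta\le\delta_0(\mathcal C,N,p,\Delta)$, the budgets are as follows.*

| Class | $T_{\mathcal E}(\delta)$ | $T_{\mathcal A}(\delta)$ |
|---|---|---|
| $v<\infty$ | $\Theta\big(\log(1/\delta)/(p\Delta^2)\big)$ | $\Theta\big(\log(1/\delta)/(p\Delta^2)\big)$ |
| $v=\infty,\ s<\infty$ | $\Lambda(1/(p\delta))^{1+o(1)}$ | $\Theta\big(\log(1/\delta)/(p\Delta^2)\big)$ |
| $s=\infty,\ \rho<\infty$ | $\Lambda(1/(p\delta))^{1+o(1)}$ | $\Theta\big(\log(1/\delta)/(p^2\Delta^2)\big)$ |
| $\rho=\infty,\ h<\infty$ | $\Lambda(1/(p\delta))^{1+o(1)}$ | $\Lambda(1/p)^{1+o(1)}\log(1/\delta)$ |
| $h=\infty$ | $\Lambda(1/(p\delta))^{1+o(1)}$ | $\Lambda(1/(p\delta))^{1+o(1)}$ |

*The constants depend only on $\mathcal C$ and $N$. Each $o(1)$ tends to zero as the argument of $\Lambda$ grows, uniformly in $\Delta$. Every row occurs.*

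The last rate is attained by a judge that ignores $\mathcal C$. Thus an executed-only judge gains essentially nothing from a class of infinite VC dimension, while a full-space judge gains whenever $h<\infty$.

The boundary of exponential decay requires neither pass/fail rewards nor a restriction on the generator.

**Corollary 4.3 (Exponential decay).** *Fix $N$ and $p,\epsilon\le1/4$. Consider all real-valued rewards and history-dependent generators satisfying Assumptions 2.1 and 2.2. The minimax full-space error is $e^{-\Theta(T)}$ if $h<\infty$, and is at least $\frac16e^{-3\epsilon\sqrt{\log T}}$ if $h=\infty$. The same dichotomy holds for executed-only judges with $v$ in place of $h$.*

### 4.3 Generators That Read the Rewards

The restriction on the generator in Theorem 3.1 cannot be dropped. A generator with unrestricted range can use past noise to make a second solution set look exactly as credible as the true one.

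**Proposition 4.4.** *There is a class with $v\le4$ on a countable action space with the following property. For $p\le1/4$, every full-space judge has error at least $\frac12\exp\big(-T/\Lambda(1/(4p))\big)$ on some pass/fail instance with an unknown history-dependent generator.*

## 5 EXAMPLES AND LIMITATIONS

**Bounded eluder dimension.** If a pass/fail class has eluder dimension $d$ at a scale below $\Delta$, its intersection closure has $v\le d+1$. Indeed, a shattered set $x_1,\dots,x_j$ with $j\ge2$ yields original members $c_i$ that omit only $x_i$ among these points. The pairs $(c_i,c_j)$ then witness an eluder sequence of length $j-1$. Such classes lie in the first row, which agrees with the finding of Anonymous (2026) that the two output ranges have the same rate.

**Convex sets.** Convex subsets of $\mathbb R^D$, $D\ge2$, have $h=D+1$, and $\rho_h\le(D+1)^2$ by Tverberg's theorem. Two disjoint arcs of a circle show that $s=\infty$. This is the third row. Theorem 3.1 gives a budget of order
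$$\frac{D^4\log^2(Dn)+D\log(1/\delta)}{q^2\Delta^2}.$$
Theorem 3.2 covers every quasi-concave reward, again with polynomial dependence on $D$.

**Conjunctions.** Subcubes of $\{0,1\}^D$ have $h=2$ and $v\ge D$. They have $\rho\le\log_2(D+1)+2$, since each bipartition with disjoint hulls needs its own separating coordinate. Against reward-blind generators, the full-space budget is therefore $\widetilde O(\log D)$ in its dependence on $D$. By Theorem 4.1(d), the executed-only budget is at least $\min\{qD,\Lambda(1/(16q\delta))\}$ for $\delta\le1/16$. With infinitely many coordinates, this class lies in the fourth row.

**The other rows.** The subsets of $\mathbb N$ that contain $1$ or have at most one element lie in the second row. The family of all subsets of $\mathbb N$ lies in the fifth.

**Limitations.** The lower bounds use intersection closure, and the rates involving $\Lambda$ are specific to Gaussian noise. The decoders are not claimed to be computationally efficient. The rate $\log(1/\delta)/(p\Delta^2)$ is determined only for fixed $N$. For real-valued rewards with $s<\infty$, we do not determine the optimal dependence on $\epsilon$. The bound of Anonymous (2026) can be smaller when a finite real-valued model of small eluder dimension is available.

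## A PROOF OF THE MAIN RESULT

### A.1 Geometry of Hulls

The last two relations in (1) are due to Levi (1951) and Jamison-Waldner (1981). We include the short proofs.

**Lemma A.1.** *(i) A finite set $U$ is shattered if $x\notin\operatorname{conv}(U\setminus\{x\})$ for all $x\in U$.*

*(ii) Let $X\subseteq\mathcal A$ be nonempty, and let $c_1,\dots,c_j\in\mathcal C$ be an inclusion-minimal family with $X\cap\bigcap_ic_i=\varnothing$. There are $x_1,\dots,x_j\in X$ with $x_i\in c_{i'}$ exactly when $i\ne i'$, and these points are shattered.*

*(iii) The relations (1) hold.*

*Proof.* Under (i), $\operatorname{conv}(U')\cap U=U'$ for every $U'\subseteq U$. For (ii), minimality supplies $x_i\in X\cap\bigcap_{i'\ne i}c_{i'}$, and (i) applies.

For (iii), two disjoint nonempty members give $s\ge1$ and $h\ge2$. The bound $s\le v$ is immediate. If a sequence has no split into two groups with intersecting hulls, its entries are distinct and shattered. If its length were $2s+2$, its two halves would contradict the definition of $s$. Hence $\rho\le2s+2$.

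Take $X=\mathcal A$ in (ii). Then $\operatorname{conv}\{x_i:i\in I\}\subseteq\bigcap_{i\notin I}c_i$, so complementary groups have disjoint hulls. This gives $h<\rho$.

Finally, take $\rho$ blocks of $\rho_k$ actions. Split block $g$ into $k$ pieces whose hulls share a point $z_g$. Split the points $z_g$ into two sides whose hulls share a point $z$. For each side and each $i\in[k]$, unite the $i$th pieces of the blocks on that side. All $2k$ resulting hulls contain $z$, so $\rho_{2k}\le\rho\rho_k$. Merging groups shows that $\rho_k$ is nondecreasing in $k$, which completes the proof. □

### A.2 A Small Family of Tests

**Lemma A.2.** *Suppose $\rho<\infty$ and $|S|\le n$. There is a family $\mathcal T$ of subsets of $S$ with*
$$\log|\mathcal T|\le h\rho_h\log^2(1+hn)$$
*and the following property. Whenever $B_1,\dots,B_h\subseteq S$ satisfy $\bigcap_i\operatorname{conv}(B_i)=\varnothing$, the set $S$ has a partition into possibly empty parts $\varphi_1,\dots,\varphi_h\in\mathcal T$ with $\varphi_i\cap B_i=\varnothing$.*

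*Proof.* Let $\Omega$ be the set of such tuples, and enumerate $S$ as $x_1,x_2,\dots$. For $V\subseteq\Omega$, call $U\subseteq S$ *$V$-free* if, for every coloring $\chi:U\to[h]$, some tuple in $V$ has $x\in B_{\chi(x)}$ for all $x\in U$. A free set has fewer than $\rho_h$ points. Otherwise a Tverberg partition of it would give a tuple in $\Omega$ whose hulls intersect.

Let $\sigma_j(V)$ count the $V$-free subsets of $\{x_j,x_{j+1},\dots\}$. Then $\sigma_1(\Omega)\le(n+1)^{\rho_h-1}$, and $\sigma_j(V)\ge1$ whenever $V\neq\varnothing$. At step $j$, let $V^i$ consist of the tuples in $V$ with $x_j\in B_i$. We claim that
$$\sum_{i=1}^h\sigma_{j+1}(V^i)\le(h-1)\sigma_j(V).$$
Consider $U\subseteq\{x_{j+1},\dots\}$. If it is free for between one and $h-1$ of the families $V^i$, it is $V$-free. If it is free for all $h$, then both $U$ and $U\cup\{x_j\}$ are $V$-free, and $h\le2(h-1)$. This proves the claim. We can therefore fix an index $i(j,V)$ with
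$$\sigma_{j+1}\big(V^{i(j,V)}\big)\le(1-1/h)\sigma_j(V).$$

Given a tuple in $\Omega$, color the points in order, starting from $V=\Omega$. At step $j$, put $i=i(j,V)$.

- If $x_j\notin B_i$, give $x_j$ color $i$ and keep $V$.
- Otherwise choose $i'$ with $x_j\notin B_{i'}$, which exists because the hulls have no common point. Give $x_j$ color $i'$, record $(j,i')$, and replace $V$ by $V^i$.

Color class $i$ avoids $B_i$. The given tuple always remains in $V$, so the potential $\sigma_j(V)$ stays at least one. It never increases, and each record multiplies it by at most $1-1/h$. There are thus at most $h(\rho_h-1)\log(n+1)$ records.

The records determine the coloring, so at most $(1+hn)^{h(\rho_h-1)\log(n+1)}$ colorings arise. Let $\mathcal T$ consist of their color classes, of which each coloring has $h$. □

**Lemma A.3.** *Use the tests of Lemma A.2 and $\ell=\lambda^2T/(2h)$. If $Z(S)\ge\lambda T$, then $\mathcal K\ne\varnothing$.*

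*Proof.* Suppose $\mathcal K=\varnothing$. There are finitely many transversals, so some $h$ of them, allowing repetitions, have hulls with no common point. Take the partition from Lemma A.2. Each part misses a transversal and is therefore uncertified. Summing the negation of (2) over the parts gives $Z(S)<\lambda T/2+h\ell/\lambda=\lambda T$. □

### A.3 Concentration

Suppose that, whenever $W_t\in\varphi$, a variable $Y_t$ has nonpositive conditional mean and is conditionally 1-sub-Gaussian about that mean. Markov's inequality for the exponential supermartingale gives
$$\mathbb P\left(\sum_{t:W_t\in\varphi}Y_t\ge\frac{\lambda T(\varphi)}2+\frac\ell\lambda\right)\le e^{-\ell}.\tag{4}$$
For a generator of range $n$, the tests are fixed in advance. For a reward-blind generator, uniform selection makes $(W_t)_{t\le T}$ independent of the noise, and we apply (4) conditionally on this sequence. In both cases a union bound over $\mathcal T$ is valid.

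We also use Chernoff bounds for counts of events whose conditional probabilities are bounded on the appropriate side. In particular, for pass/fail rewards and $P=c^\star\cap S$,
$$\mathbb P\big(T(P)<qT/2\big)\le e^{-qT/8}.\tag{5}$$

### A.4 Proof of Theorem 3.1

In both parts, take $\psi(y)=y$.

**Part (a).** Take $\lambda=\Delta/2$, $\ell=q\Delta^2T/(16s)$, and
$$\mathcal T=\big\{S\cap(\operatorname{conv}(U)\setminus\operatorname{conv}(U')):U,U'\subseteq S,\ |U|,|U'|\le s\big\}.$$
Then $|\mathcal T|\le(n+1)^{2s}$. The fallback is an action $z$ in the hulls of all shattered $(s+1)$-subsets of $S$. It exists by the definition of $s$.

By (4) and (5), except with probability $3(n+1)^{2s}e^{-\ell}$, we have $T(P)\ge qT/2$ and
$$\Big|\sum_{t:W_t\in\varphi}\xi_t\Big|<\frac{\Delta T(\varphi)}4+\frac{2\ell}\Delta\qquad\text{for all }\varphi\in\mathcal T.$$
On this event every certified test meets $P$, so $\mathcal K\subseteq c^\star$. Moreover, every uncertified test $\varphi\subseteq P$ satisfies
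$$T(\varphi)<8\ell/\Delta^2=qT/(2s).\tag{6}$$

If $z\in c^\star$, the output is correct whether or not $\mathcal K$ is empty. Otherwise $P$ contains no shattered $(s+1)$-set, and we show that $\mathcal K$ contains an executed action.

Every subset of $P$ has the same hull as at most $s$ of its points, because a minimal subset with that hull is shattered by Lemma A.1(i). Also $P=S\cap\operatorname{conv}(P)$. Hence, for every transversal $B$, the set
$$\varphi_B=P\setminus\operatorname{conv}(B\cap P)$$
belongs to $\mathcal T$. It misses $B$, so it is uncertified and obeys (6).

If the sets $\varphi_B$ covered all executed members of $P$, then at most $s$ of them would do so, by Lemma A.1(ii). This would give $T(P)<qT/2$, a contradiction. Some executed action therefore lies in $\operatorname{conv}(B)$ for every transversal $B$.

With $v$ in place of $s$, there is no shattered $(v+1)$-set. The last argument then always applies, and the algorithm may return $W_1$ whenever $\mathcal K$ has no executed member.

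**Part (b).** Use the tests of Lemma A.2, an arbitrary fallback, $\lambda=q\Delta/4$, and $\ell=\lambda^2T/(2h)$. By (4), every certified test meets $P$ except with probability $|\mathcal T|e^{-\ell}$. In that case $\mathcal K\subseteq c^\star$.

Now $Z(S)=\Delta T(P)+\sum_{t:W_t\ne\bot}\xi_t$. By (5) and the sub-Gaussian martingale tail bound, $Z(S)\ge\lambda T$ except with probability $e^{-qT/8}+e^{-\lambda^2T/2}\le2e^{-\ell}$. Lemma A.3 then gives $\mathcal K\ne\varnothing$. □

## B ADDITIONAL GUARANTEES

Put $\mu^\star=\sup f^\star$. If $\mu^\star\le\epsilon$, every action is correct, and only a run consisting entirely of null executions can defeat an executed-only judge. This has probability at most $e^{-qT}$, which is within the claimed bounds. All judges below discard null rounds, and we assume $\mu^\star>\epsilon$.

### B.1 Proof of Theorem 3.2

**The score.** Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$, and put
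$$g(x)=\mathsf C_k\big(1+2k\sin(x/k)\big)-1.$$
For $x\in[-1,0]$, the argument lies in $[-1,1]$, so $-2\le g(x)\le0$. For $x\in[0,1]$, the argument is at least $1+x$, so $g(x)\ge0$. For $x\in[\epsilon/4,1]$,
$$g(x)\ge\tfrac12\big(1+\sqrt{\epsilon/2}\big)^k-1\ge\tfrac12e^{k\sqrt\epsilon/2}-1\ge4/q.$$

Write $g(x)=\sum_{|j|\le k}a_je^{\mathrm ijx/k}$. The Fourier coefficients of $1+2k\sin(x/k)$ have absolute sum $1+2k$. The recurrence $\mathsf C_{j+1}(y)=2y\mathsf C_j(y)-\mathsf C_{j-1}(y)$ therefore gives $\sum_j|a_j|\le(4k+3)^k+1$. Set
$$M=2(4k+3)^k,\qquad \psi_0(y)=\frac1M\sum_{|j|\le k}a_je^{j^2/(2k^2)}e^{\mathrm ijy/k}.$$
This function is real, satisfies $|\psi_0|\le1$, and has $\mathbb E\psi_0(x+\xi)=g(x)/M$.

**The judge.** Execute uniformly. Use the tests of Lemma A.2, $\lambda=1/M$, and $\ell=\lambda^2T/(2h)$. For each multiple $\theta$ of $\epsilon/4$ in $[0,1]$, compute the set $\mathcal K_\theta$ of (3) with score $\psi_0(\cdot-\theta)$. Recommend from the nonempty $\mathcal K_\theta$ with the largest $\theta$, or arbitrarily if there is none.

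**Analysis.** There are at most $5/\epsilon$ levels. By Hoeffding's lemma and (4), except with probability $(5/\epsilon)|\mathcal T|e^{-\ell}$, every test certified at a level $\theta$ contains an action of mean above $\theta$. On this event, $\mathcal K_\theta\subseteq G_\epsilon$ for all $\theta\ge\mu^\star-\epsilon$.

Some level $\theta^\star$ lies in $[\mu^\star-\epsilon,\mu^\star-3\epsilon/4]$. At that level, scoring null rounds as zero, each round has conditional mean score at least $(q\cdot4/q-2)/M=2\lambda$. The Azuma–Hoeffding inequality gives $Z(S)\ge\lambda T$ except with probability $e^{-\lambda^2T/2}\le e^{-\ell}$. Then $\mathcal K_{\theta^\star}\ne\varnothing$ by Lemma A.3, and the recommendation is correct. □

### B.2 Proof of Theorem 3.3

Execute uniformly. Put $\tau=\Delta$ for pass/fail rewards and $\tau=\mu^\star-\epsilon/2$ otherwise. Each executed mean is at least $\tau$ with conditional probability at least $q$. Every action outside $c^\star$ has mean at most $\tau-\gamma$.

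Call a non-null round *high* if $R_t\ge\tau+x$. Given the past, a round is high with probability at least $q\bar\Phi(x)$. It is high with $W_t\notin c^\star$ with probability at most $\bar\Phi(x+\gamma)\le e^{-\gamma x}\bar\Phi(x)$.

For (b), the error is therefore at most
$$e^{-q\bar\Phi(x)T}+Te^{-\gamma x}\bar\Phi(x)\le\delta/2+\delta/2.$$

For (a), put $a=q\bar\Phi(x)T$ and keep the $K=\lceil a/2\rceil$ rounds with the largest rewards. Consider all hulls of the kept actions obtained after omitting fewer than $K/h$ of these rounds. Any $h$ of these hulls share a kept action, so all of them share an action. Recommend it.

Except with probability $e^{-a/8}$, there are at least $K$ high rounds. Except with probability $(e/4)^{a/(2h)}\le e^{-a/(8h)}$, fewer than $a/(2h)\le K/h$ high rounds lie outside $c^\star$. When both statements hold, one of the hulls is contained in $c^\star$.

With $v$ in place of $h$, apply Lemma A.1(ii) with $X$ the set of kept actions. It shows that the common action can be chosen among them. □

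## C PROOFS OF THE LOWER BOUNDS AND OUTPUT-RANGE COMPARISON

### C.1 A Testing Inequality

Suppose $D_1,\dots,D_k\subseteq\mathcal A$ have empty intersection, with $k\le h$. Let $P_i$ be the transcript law under a mixture of instances whose solution sets lie in $D_i$, and let $Q$ be any reference law. Some $i$ has $Q(\widehat a_T\notin D_i)\ge1/h$. By Cauchy–Schwarz,
$$e_T^{\max}\ge P_i(\widehat a_T\notin D_i)\ge\frac{h^{-2}}{\mathbb E_{P_i}[(dQ/dP_i)^2]}.\tag{7}$$

**Proof of Theorem 4.1(a).** Take a minimal family $c_1,\dots,c_h$ with empty intersection, and the points $x_i$ of Lemma A.1(ii). With probability $2p$, the generator proposes $N$ copies of a uniformly chosen $x_i$. Otherwise it proposes only $\bot$. Under each truth $c_i$, coverage is $2p(1-1/h)\ge p$.

Let $Q$ give mean $\Delta$ to every $x_i$. It differs from $P_i$ only when $x_i$ is executed. The second moment in (7) is thus
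$$\big(1+\tfrac{2p}h(e^{\Delta^2}-1)\big)^T\le e^{4p\Delta^2T/h}.\qquad\square$$

### C.2 Infinite Punctured Dimension

**Lemma C.1.** *If $s=\infty$ and $h<\infty$, there is $2\le k\le h$ with the following property. There are arbitrarily large shattered sets $S_1,\dots,S_k$ such that $\bigcap_i\operatorname{conv}(S_i)=\varnothing$ and $S_j\cap\operatorname{conv}(S_i)=\varnothing$ for $i\ne j$.*

*Proof.* Let $k$ be the least integer for which there are $k$ arbitrarily large shattered sets whose hulls have no common action. Then $2\le k\le h$. By minimality, there is $n_0$ such that any $k-1$ shattered sets of size at least $n_0$ have intersecting hulls.

In a large $k$-tuple, $|S_j\cap\operatorname{conv}(S_i)|<n_0$ for $i\ne j$. Otherwise this shattered set could replace both $S_i$ and $S_j$, since its hull lies in both of theirs. Deleting these fewer than $kn_0$ points from each $S_j$ proves the lemma. □

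**Proof of Theorem 4.1(b) and (e).** Let $\nu_0,\nu_1$ be finitely supported laws on $[0,1]$. Suppose that $\nu_1$ has mass at least $2hq$ at a value $\tau$, and that all other atoms of $\nu_1$ and all atoms of $\nu_0$ lie below $\tau-\epsilon$. Let $\pi_j$ be the density of $\nu_j*\mathcal N(0,1)$. We first show that
$$e_T^{\max}\ge h^{-2}\exp\big(-T\chi^2(\pi_1\|\pi_0)\big).\tag{8}$$
By continuity in the weights, we may assume they are rational.

*Construction.* Take the sets of Lemma C.1, trimmed so that each splits into $T$ blocks of a suitable common size. In round $t$, the generator draws $j_t$ uniformly from $[k]$. It proposes $N$ independent uniform elements of block $t$ of $S_{j_t}$.

In mixture $i$, independently assign to each block a uniformly permuted list of means. The list has empirical law $\nu_1$ for blocks of $S_i$, and $\nu_0$ for the other blocks. Let $B\subseteq S_i$ be the set of points assigned $\tau$. Give mean $\tau$ to all of $\operatorname{conv}(B)$, and zero to all remaining unassigned actions.

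This is consistent because $\operatorname{conv}(B)\cap\bigcup_jS_j=B$. We have $G_\epsilon=\operatorname{conv}(B)\subseteq\operatorname{conv}(S_i)$. For every assignment, coverage is at least $(1-e^{-2hp})/k\ge p$.

*Information.* Each round uses a fresh block. Whatever the judge selects, its reward under $P_i$ has conditional density $\pi_1$ if $j_t=i$, and $\pi_0$ otherwise. Let $Q$ use $\pi_1$ in every round. The second moment in (7) is at most $(1+\chi^2(\pi_1\|\pi_0))^T$, which proves (8).

*Part (b).* Take $\nu_0=\delta_0$ and $\nu_1=(1-2hq)\delta_0+2hq\,\delta_\Delta$. The instances are pass/fail, and
$$\chi^2(\pi_1\|\pi_0)=(2hq)^2(e^{\Delta^2}-1)\le8h^2q^2\Delta^2.$$

*Part (e).* Interpolate at the $r+1$ Chebyshev extremal points of $[0,1-2\epsilon]$. This gives a signed measure $\eta=\eta_+-\eta_-$ on those points with $\int u\,d\eta=u(1)$ for every polynomial $u$ of degree at most $r$. The interpolation weights alternate in sign, so
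$$\|\eta\|=\mathsf C_r\Big(1+\frac{4\epsilon}{1-2\epsilon}\Big)\le e^{4r\sqrt\epsilon}\le\frac1{2hq}.$$
Put $\nu_0=\eta_+/\|\eta_+\|$ and $\nu_1=(\delta_1+\eta_-)/\|\eta_+\|$. These are probability laws with the same first $r$ moments, and $\nu_1(\{1\})\ge2hq$.

To bound the divergence, translate both laws so that $\nu_0$ has mean zero. Their supports then lie in $[-1,1]$. Let $\phi$ be the standard Gaussian density. Jensen's inequality gives $\pi_0\ge e^{-1/2}\phi$. Since $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{xx'}$,
$$\chi^2(\pi_1\|\pi_0)\le\sqrt e\sum_{j>r}\frac{\big(\int x^j\,d(\nu_1-\nu_0)\big)^2}{j!}\le\frac{14}{(r+1)!}.$$
Apply (8) with $\tau=1$. □

### C.3 Large Radon or Helly Number

**Proof of Theorem 4.1(c) and (d).** Choose actions $x_{t,j}$, for $t\in[T]$ and $j\in[m]$, as follows.

- For (c), take a sequence in which every split into two groups has disjoint hulls.
- For the full-space case of (d), take $mT$ of the points given by Lemma A.1(ii) for a minimal family with empty intersection.
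- For the executed-only case, take any shattered set.

In every case the actions are shattered. Draw $b$ uniformly from $[m]^T$, and let the truth be $c(b)=\operatorname{conv}\{x_{t,b_t}:t\in[T]\}$. It contains no other $x_{t,j}$. In round $t$, the generator proposes a uniformly random $N$-subset of $\{x_{t,1},\dots,x_{t,m}\}$. Coverage is $N/m\ge p$.

*The posterior.* Write $W_t=x_{t,j_t}$. Since $b_t$ is independent of the past and of $j_t$, the rewards are i.i.d. with law $\frac1m\mathcal N(\Delta,1)+(1-\frac1m)\mathcal N(0,1)$. Given the transcript, the $b_t$ are independent. The posterior weight of $j_t$ is proportional to $e^{\Delta R_t-\Delta^2/2}$, and every other weight is proportional to one.

Put $L=\log(\omega(m-1))$, and let $E_\omega$ be the event that $R_t\le L/\Delta+\Delta/2$ for all $t$. On this event, each value of each $b_t$ has posterior probability at most $\omega/(1+\omega)$. Since $m-1\ge1/(2q)$, we have $L-\Delta^2/2\ge\log(\omega/(4q))\ge0$. Each round violates the condition with probability at most
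$$\bar\Phi\Big(\frac L\Delta-\frac\Delta2\Big)\le\frac1{2\Lambda(\omega/(4q))}.$$
Using $1-y\ge e^{-2y}$ for $0\le y\le1/2$, we obtain
$$\mathbb P(E_\omega)\ge\exp\big(-T/\Lambda(\omega/(4q))\big).\tag{9}$$

*Part (d).* For each permitted recommendation $z$, either success is impossible or it requires $b_t=j$ for one pair $(t,j)$ determined by $z$. This is clear for an executed action. In the full-space case, $z$ misses some member $c_i$ of the minimal family, and $c(b)\subseteq c_i$ unless the corresponding point $x_i$ is selected by $b$. Thus the posterior error on $E_\omega$ is at least $1/(1+\omega)$. Combine this with (9).

*Part (c).* A law whose atoms are all at most $1/2$ has a coupling with itself under which the two values always differ. To see this, represent its atoms as arcs of a circle and read off two antipodal points. On $E_1$, apply this coupling in each round. We obtain posterior samples $b,b'$ with $b_t\ne b'_t$ for all $t$. The choice of the actions gives $c(b)\cap c(b')=\varnothing$. Every action therefore has posterior success probability at most $1/2$. Combine this with (9). □

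### C.4 The Classification

**Proof of Theorem 4.2.** By (1), the rows are exhaustive and mutually exclusive. Section 5 gives an example of each.

In Theorem 3.1 with $n=T$, the logarithms of the prefactors are $O(\log^2T)$. For sufficiently small $\delta$, budgets
$$\left\lceil\frac{32s\log(1/\delta)}{q\Delta^2}\right\rceil\qquad\text{and}\qquad\left\lceil\frac{64h\log(1/\delta)}{q^2\Delta^2}\right\rceil$$
therefore suffice in parts (a) and (b), with $v$ in place of $s$ for executed-only output. Theorem 4.1(a) and (b) match them up to constants.

For the fourth row, use $\bar\Phi(x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$. Theorems 4.1(c) and 3.3(a) give
$$\Lambda\Big(\frac1{4q}\Big)\log\frac1{2\delta}\le T_{\mathcal A}(\delta)\le1+\frac{48h\log(8h/q)}{q\Delta}\,\Lambda\Big(\frac{8h}q\Big)\log\frac2\delta.$$
Both sides have the stated form.

For all remaining entries, take $\delta\le1/16$ and $\omega=1/(4\delta)$ in Theorem 4.1(d). Since $1/(1+\omega)>e\delta$, the budget must exceed $\Lambda(1/(16q\delta))$. Theorem 3.3(b) and the same Gaussian tail estimate give the matching upper bound. □

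**Proof of Corollary 4.3.** Take $\Delta=2\epsilon$ in the lower bounds. The finite cases follow from Theorems 3.3(a) and 4.1(a). In the infinite cases, apply Theorem 4.1(d) with $\omega=e^{\Delta\sqrt{2\log T}}$. Then $\Lambda(\omega/(4q))\ge T$, so the error is at least $1/(2e\omega)\ge\frac16e^{-3\epsilon\sqrt{\log T}}$. □

### C.5 Proof of Proposition 4.4

**The class.** Actions are triples $(u,u',j)$, where $u,u'$ are finite strings over $\mathbb N$ of equal length and $j\in\mathbb N$. For a finite string $b$, let
$$c_1(b)=\{(u,u',j):uj\text{ is a prefix of }b\},\qquad c_2(b)=\{(u,u',j):u'j\text{ is a prefix of }b\}.$$
Let $\mathcal C$ consist of all intersections of these sets, including $\mathcal A$.

Within either of the two families, the hull of a finite set is determined by at most two of its points. One takes a point with a longest string if the strings form a chain, and two points with incomparable strings otherwise. Every finite set therefore has the same hull in $\mathcal C$ as at most four of its points, so $v\le4$.

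**One transcript with two explanations.** Let $m=\lfloor1/p\rfloor$. Independently for each $t\in[T]$, draw independent uniform $b_t,j_t\in[m]$ and a reward $R_t\sim\mathcal N(\Delta\mathbf 1\{j_t=b_t\},1)$. Given $(j_t,R_t)$, couple $b_t$ with a second posterior sample $b'_t$. Use the antipodal coupling whenever all posterior atoms are at most $1/2$. Then $(b'_t,j_t,R_t)$ has the same law as $(b_t,j_t,R_t)$.

Consider the transcript whose $t$th list consists of $N$ copies of $(b_{<t},b'_{<t},j_t)$ and whose $t$th reward is $R_t$. Conditionally on $b$, this is a valid instance with truth $c_1(b)$. Its generator draws $b'_{t-1}$ from the conditional law given $(b_{t-1},j_{t-1},R_{t-1})$, and then draws $j_t$ uniformly. Coverage is $1/m\ge p$, and the noise is independent standard Gaussian. By symmetry, conditionally on $b'$, the same transcript is a valid instance with truth $c_2(b')$.

By the calculation in (9), with $p$ in place of $q$, we have $b_t\ne b'_t$ for all $t$ with probability at least $\exp(-T/\Lambda(1/(4p)))$. On that event $c_1(b)\cap c_2(b')=\varnothing$, so the recommendation fails under at least one explanation. One of the two mixtures therefore has error at least half this probability, and so does some instance in it. □
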